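\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{A Quadratic Threshold Function of Linear Size\\ with Monotone Circuit Complexity $2^{\Omega(n)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quadratic threshold function is the sign of a polynomial of degree two in Boolean variables. Chubarian, Joyce and Tur\'an showed that forbidding negative coefficients can square the size of such a representation of a monotone function, and asked for larger separations. We give an explicit monotone quadratic threshold function with $n$ variables and $O(n)$ terms for which every monotone circuit has size $2^{\Omega(n)}$. The same bound follows for positive polynomial threshold representations of any degree. The bound is optimal up to the constant in the exponent, and the degree cannot be lowered. The largest monotone circuit lower bound for an explicit function that we know of in the literature is $2^{\Omega(\sqrt n)}$. We also show that monotone polynomial threshold functions of tree-width $t$ and polynomial weight have monotone circuits of size $2^t n^{O(1)}$. By the lower bound, exponential dependence on $t$ is necessary.
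\end{abstract}

\section{Introduction}

A \emph{polynomial threshold function (PTF)} representation of a Boolean function is an inequality $p(w_1,\ldots,w_n)\ge k$ which holds exactly on the accepted inputs. Its size is the number of terms of $p$. In degree two it is called a \emph{quadratic threshold function (QTF)}. A representation is \emph{positive} if the coefficients of $p$ are nonnegative. The function is then monotone, and this can be read off from the representation. The sign of a polynomial with negative coefficients may also be monotone, for less visible reasons.

Chubarian, Joyce and Tur\'an~\cite{CJT} began the comparison of the two kinds of representation. Their example is a sum of variables minus a multiple of $\sum w_uw_v$, taken over the edges of a matching. It gives a monotone QTF of linear size for which positive QTFs have size $\Omega(n^2)$. They asked for larger separations between positive and general PTFs. We replace the matching by an expander, add a penalty for pairs of vertices at distance two, and show that the resulting QTF requires size $2^{\Omega(n)}$ even in the much stronger model of monotone circuits (Theorem~\ref{thm:main}).

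\medskip

{\bf Monotone Circuit Lower Bounds} Razborov~\cite{Raz85} proved that negation gives superpolynomial savings, and Tardos~\cite{Tar} that it gives exponential savings. Later work has sought larger bounds and simpler hard functions.

In the first direction, Cavalar, Kumar and Rossman~\cite{CKR} obtained the bound $2^{n^{1/2-o(1)}}$, and Sheshadri~\cite{She} obtained $2^{\Omega(\sqrt n)}$ for a function in $\mathsf{NC}^2$. Pitassi and Robere~\cite{PR} proved a bound $2^{\Omega(n)}$ for monotone formulas. The corresponding problem for circuits is listed as open in~\cite{CGRSS}.

In the second direction, Cavalar, G\"o\"os, Riazanov, Sofronova and Sokolov~\cite{CGRSS} proved a bound $2^{n^{\Omega(1)}}$ for a function in $\mathsf L$, and a quasipolynomial bound for a function in $\mathsf{AC}^0$. It is asked in~\cite{CFMSY} whether an exponential bound holds for a function in some constant-depth circuit class, or even for one of logarithmic depth.

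Our function is a single threshold gate over $O(n)$ conjunctions of at most two variables, so it answers both questions. Degree two is the least possible, since monotone linear threshold functions have monotone circuits of polynomial size~\cite{BW}.

\medskip

{\bf The Method} The function accepts $k$ well-separated vertices of a graph and rejects the union of $k-1$ well-separated edges. A related pairing of vertices and edges appears in the depth lower bound of Raz and Wigderson~\cite{RW}. Choose $k$ edges, take one endpoint of each to get an accepted input, and delete the $i$'th edge to get a rejected input. If an input gate separates the two inputs, then the accepted input determines $i$. The output gate separates them for every $i$. We define a potential which measures the uncertainty about $i$. A gate can double this uncertainty, but the doubling can be undone by discarding an exponentially small fraction of the inputs (Sect.~\ref{sec:low}). This step uses a removal lemma (Sect.~\ref{sec:rem}).

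Discarding a few inputs at each gate is the plan of Razborov's approximation method, and our bookkeeping is close to that of~\cite{GGKS}. Removal lemmas for product graphs are due to Friedgut and Regev~\cite{FR}. Their bounds are of tower type and their base graph is fixed, whereas we need exponentially small sets and a growing base graph. Our proof combines the generic matrices of Edmonds~\cite{Edm} with degree counting in the style of~\cite{Smo,CLP,EG}. It was also suggested by the rank bound for Sperner capacity in~\cite{CFGLS}. The mixed conditioning in Lemma~\ref{lem:mix} is borrowed from information complexity~\cite{BBCR}.

\medskip

{\bf Tree-Width and Classifiers} Tree-width and Bayesian network classifiers are the main themes of~\cite{CJT}. In Sect.~\ref{sec:tw} we show that, for polynomial weights, the worst-case cost of removing negation is exponential in the tree-width. We also observe that the hard function is a Bayesian network classifier of bounded degree.

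\section{Preliminaries}

This section collects what we need about circuits, divergence and expanders.

\subsection{Boolean Functions}

Inputs are identified with sets of variables. A \emph{monotone circuit} consists of variables, constants and binary $\wedge,\vee$ gates, and its size is the number of its nodes. Beimel and Weinreb~\cite{BW} proved that every linear threshold function with $s$ inputs and nonnegative real weights has a monotone circuit of size $s^{O(1)}$.

For a tuple $x$ we write $x_I$, $x_{<j}$ and $x_{>j}$ for subtuples, and $x_{-j}$ for $x$ with its $j$'th entry deleted. A set of tuples is \emph{symmetric} if it is closed under permuting the entries.

\subsection{Divergence}

All probability spaces are finite. The binary entropy function, in natural logarithms, is denoted by $H$. Let $\mu$ be a reference distribution and let $P$ be a distribution whose support lies in that of $\mu$. For random variables $U,W$ put
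\[ \D(U\mid W)=\E_P \ln \frac{P(U\mid W)}{\mu(U\mid W)}, \]
and define $\D(U)$ in the same way without conditioning. These quantities are nonnegative and satisfy the chain rule $\D(U,W)=\D(W)+\D(U\mid W)$. We use the following standard facts.

\begin{itemize}
\item[(D1)] Conditioning on further variables cannot decrease the divergence of $U$, as long as the reference law of $U$ stays the same. This is convexity.
\item[(D2)] An event $\mathcal E$ determined by $U$ satisfies $P(\mathcal E)\le (\D(U)+\ln 2)/\ln(1/\mu(\mathcal E))$.
\item[(D3)] If $U$ has density $g$ with respect to $\mu$, then $\E_\mu(\sqrt g-1)^2\le \D(U)\le \Var_\mu\, g$. The squared total variation distance between the two laws of $U$ is at most $\Var_\mu\sqrt g$.
\end{itemize}

\subsection{Expanders}\label{sub:exp}

We use the high-dimensional expanders of Kaufman and Oppenheim~\cite{KO}. The following is~\cite[Theorem 5.7]{HS} with $d=2M$ and a prime $p\ge 16M^2$.

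\begin{theorem}[\cite{KO}]\label{thm:ko}
For every integer $M\ge2$ there are a constant $\Delta$ and an infinite family of hypergraphs, constructible in time polynomial in the number $n$ of vertices, with the following properties.

The vertex set $V$ has $2M$ parts, and every hyperedge (called a face) has one vertex in each part. Every vertex lies in at least one and at most $\Delta$ faces.

Let $T$ be either a uniformly random face, or $F\setminus\{u\}$ for a fixed vertex $u$ and a uniformly random face $F\ni u$. Let $v,v'$ be distinct random elements of $T$. Then $\E\,\varphi(v)\varphi(v')\le \E\,\varphi(v)^2/(2M)$ for every real function $\varphi$ with $\E\,\varphi(v)=0$.
\end{theorem}

Expanding the square shows that for such $T$ and $\varphi$
\begin{equation}\label{eq:sum}
\E\Big(\sum_{v\in T}\varphi(v)\Big)^2\le 2\,\E\sum_{v\in T}\varphi(v)^2 .
\end{equation}

Call the first $M$ parts left and the others right. Join a left and a right vertex if they lie in a common face. We call the resulting bipartite graph $G=(V,E)$ an \emph{$M$-graph}. Its degree is at most $\Delta M$.

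For $m\le M$ define a distribution $\mu$ as follows. Choose a uniformly random face $F$. Choose $m$ left and $m$ right vertices of $F$ at random, and let $K$ be the complete bipartite graph on them. Choose a random edge $y$ of $K$ and a random endpoint $x$ of $y$. Finally let $z=x$ or $z=y$ according to a fair coin. We call $(x,z,y)$ a \emph{flag}. Its law does not depend on $m$, and $x$ and $y$ are independent given $z$. We also write $\mu$ for the law of independent copies of these variables, and for its marginals.

\begin{lemma}\label{lem:spec}
a) If $(U,W)$ is $(x,z)$ or $(z,y)$, then $\E\,\Var(\varphi(U)\mid W)\ge \frac18\Var\,\varphi(U)$ for every $\varphi$.

b) Conditionally on any value of $x$, we have $\Var\,\E[g(y)\mid K]\le \frac3m\Var\, g(y)$ for every $g$.
\end{lemma}

\begin{proof}
For \emph{a)}, let $\varphi$ have mean zero on $V$, and let $\varphi_L,\varphi_R$ be its averages over the two sides of $F$. Writing $y=\{u,v\}$, we get from (\ref{eq:sum})
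\[ \E\,\varphi(u)\varphi(v)=\E\,\varphi_L\varphi_R\le \E\Big(\frac{\varphi_L+\varphi_R}2\Big)^2\le \frac1M\E\,\varphi(x)^2 .\]
Hence $\Var\,\E[\varphi(x)\mid y]\le\frac34\Var\,\varphi(x)$. An operator and its adjoint have the same norm, so a bound of this kind remains true when the two random variables are interchanged. Therefore
\[ \E\,\Var(\varphi(x)\mid z)=\tfrac12\E\,\Var(\varphi(x)\mid y)\ge\tfrac18\Var\,\varphi(x),\]
and likewise $\E\,\Var(\psi(y)\mid z)\ge\frac18\Var\,\psi(y)$. Interchanging $y$ and $z$ gives the second case.

For \emph{b)}, assume that $g$ has mean zero. View it as a function of the other endpoint of $y$, and extend it by zero to the side of $x$. By (\ref{eq:sum}), its average over the $M$ opposite vertices of $F$ has second moment at most $\frac2M\E g^2$. Sampling $m$ of these vertices without replacement adds at most $\frac1m\E g^2$.
\end{proof}

\section{Graphs and Quadratic Threshold Functions}

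We can now define the hard function and state the result. For a bipartite graph $G=(V,E)$ and an integer $k\ge1$ let
\begin{equation}\label{eq:p}
p(w)=\sum_{v\in V}w_v-\sum_{\{u,v\}\in E}w_uw_v+(|E|+k)\sum_{\{u,v\}:\ \mathrm{dist}(u,v)=2}w_uw_v ,
\end{equation}
and let $f_{G,k}(w)=1$ iff $p(w)\ge k$.

\begin{theorem}\label{thm:main}
There are constants $M$ and $c>0$ such that for every sufficiently large $M$-graph $G$ on $n$ vertices, and $k=\lfloor cn\rfloor$, the function $f_{G,k}$

a) is monotone,

b) is a QTF of size $O(n)$ with integer coefficients of magnitude $O(n)$,

c) requires monotone circuits of size $2^{\Omega(n)}$,

d) requires $2^{\Omega(n)}$ terms in a positive PTF of any degree, and $2^{\Omega(n)}$ gates in a threshold circuit of any depth with nonnegative weights.
\end{theorem}

\begin{proof}
For \emph{a)}, consider an input $S\subseteq V$. If $S$ contains two vertices at distance two, then $p\ge k$. Otherwise, as $G$ has no triangles, $S$ induces a disjoint union of vertices and edges, and $p$ is the number of components. Thus $S$ is accepted iff it contains two vertices at distance two or an independent set of size $k$. This condition is monotone.

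Part \emph{b)} holds because $G$ has bounded degree. Part \emph{c)} is proved in Sect.~\ref{sec:low}.

Part \emph{d)} follows from \emph{c)}. By~\cite{BW}, a threshold circuit with $s$ gates and nonnegative weights can be turned into a monotone circuit of size $(s+n)^{O(1)}$. A positive PTF with $s$ terms is such a circuit with $s+1$ gates.
\end{proof}

\section{A Removal Lemma for Tuples of Edges}\label{sec:rem}

A \emph{transversal} of a tuple of edges $y=(y_1,\ldots,y_k)$ is one of the $2^k$ tuples $x$ with $x_i\in y_i$ for all $i$. In this section we show that if two large sets of tuples can be matched through this relation, then they span many related pairs. We first treat complete bipartite graphs and then pass to $M$-graphs.

\subsection{Complete Bipartite Graphs}

\begin{lemma}\label{lem:alg}
Let $K$ be a complete bipartite graph with $2^{r-1}$ vertices on each side, let $A\subseteq V(K)^k$, and let $\ell\ge1$ be an integer. Put $\kappa=e^{-2\ell^2/(rk)}$ and $N=\sum_{j\le2\ell}\binom kj$. There are sets $X\subseteq V(K)^k$ and $Y\subseteq E(K)^k$, each of uniform measure at most $4\kappa$, with the following property. If $y\notin Y$ has a transversal in $A\setminus X$, then more than a $1/(2N)$ fraction of its transversals lie in $A$.
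\end{lemma}

\begin{proof}
Identify $V(K)$ with $\F_2^r$, the side being given by the first bit. Let $\Lambda$ be the set of vectors with first bit 1. Each $y$ has $2^k$ \emph{orientations} $(u,s)\in(\F_2^r)^k\times\Lambda^k$, defined by $y_i=\{u_i,u_i+s_i\}$. Its transversals are the tuples $u+bs=(u_i+b_is_i)_i$ for $b\in\F_2^k$. Call $(u,s)$ \emph{empty} if $u+bs\notin A$ for all $b$ of weight at most $2\ell$.

Form a bipartite graph whose rows are the pairs $(x,c)\in A\times\Lambda^k$ and whose columns are the empty orientations. Join $(x,c)$ to $(u,s)$, with label $(c,s,b)$, if $x=u+bs$. The edges with a given label form a matching. Construct a maximal matching $\mathcal M$ by going through the labels in some order, each time adding all edges of that label whose ends are still free. We claim that
\begin{equation}\label{eq:match}
|\mathcal M|\le 2\kappa\cdot 2^{rk}|\Lambda|^k .
\end{equation}

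Assign an indeterminate to each label, and let $\F$ be the field of rational functions in these indeterminates over $\F_2$. Let $W$ be the matrix which has the indeterminate of the label at every edge, and zero elsewhere. Any matching that uses each label as often as $\mathcal M$ equals $\mathcal M$. Indeed, if the two agree on the earlier labels, then its edges with the next label were all free and hence belong to $\mathcal M$. So the monomial of $\mathcal M$ does not cancel in the corresponding minor, and $\mathrm{rank}\,W\ge|\mathcal M|$.

A vector indexed by the rows is a family of functions $\varphi_c:\F_2^{rk}\to\F$ vanishing outside $A$. A vector indexed by the columns is a family of functions $\psi_s$ with $\psi_s(u)=0$ unless $(u,s)$ is empty. On both sides, restrict to families in which every function is a polynomial of degree at most $rk/2+\ell$. By Hoeffding's inequality at most $\kappa2^{rk}$ multilinear monomials have larger degree. So each of the two subspaces has codimension at most $\kappa2^{rk}|\Lambda|^k$.

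For $\varphi,\psi$ in these subspaces, $\varphi^TW\psi$ is a linear combination of the values
\[ Q_{c,s}(b)=\sum_{u\in\F_2^{rk}}\varphi_c(u+bs)\,\psi_s(u).\]
The summand has degree at most $rk+2\ell$ in $(u,b)$. In characteristic two, summing over $u$ annihilates every monomial which misses one of the $rk$ variables of $u$. Thus $Q_{c,s}$ has degree at most $2\ell$. By the definition of emptiness it vanishes at all points of weight at most $2\ell$, so it vanishes on all of $\F_2^k$. Hence $\varphi^TW\psi=0$, and the rank of $W$ is at most the sum of the two codimensions. This proves (\ref{eq:match}).

Let $X$ consist of those $x\in A$ for which all rows $(x,c)$ are matched. Let $Y$ consist of those $y$ for which at least half of the orientations are matched. By (\ref{eq:match}) their measures are at most $2\kappa$ and $4\kappa$. Suppose that $y\notin Y$ has a transversal $x\in A\setminus X$, but at most a $1/(2N)$ fraction of its transversals lie in $A$. By a union bound over $b$, at least half of the orientations of $y$ are empty, so one of them is an unmatched column. It is adjacent to an unmatched row $(x,c)$, which contradicts maximality.
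\end{proof}

\subsection{Expanders}

In the next lemma $x$ and $y$ are $k$-tuples from an $M$-graph. The auxiliary variable $\xi$ has an arbitrary law under $\mu$ and is independent of them.

\begin{lemma}\label{lem:rem}
For every $\varepsilon>0$ there are $M$ and $\delta>0$ such that the following holds for all sufficiently large $k$ and every $M$-graph. Let $R$ be an event of the form $\{(\xi,x)\in A,\ (\xi,y)\in B\}$. Suppose that a distribution $P$, supported within the support of $\mu$, satisfies $P(R)=1$ and
\[ P(\xi,x)\le e^{\delta k}\mu(\xi,x),\qquad P(\xi,y)\le e^{\delta k}\mu(\xi,y) \]
for all values. Then $\mu(R)\ge e^{-\varepsilon k}$.
\end{lemma}

\begin{proof}
We surround each $y_i$ by a random complete bipartite graph and apply Lemma~\ref{lem:alg} inside. Coordinates in which $y_i$ is too predictable will be frozen.

\emph{Constants.} Choose $0<\beta<1/6$ with $H(3\beta)+3\beta<\varepsilon$, and put $\tau_d=\beta^2/(10\,d\ln d)$. Choose $d_0\ge3$ so that for all $d\ge d_0$
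\begin{equation}\label{eq:d0}
H(\tau_d)+\tau_d\le\frac{\beta^2}{6d},\qquad \frac6{2^d}\le\frac{\beta^2}{40d}.
\end{equation}
The series $\sum\tau_d$ diverges, so there is $d_1$ with $\sum_{d=d_0}^{d_1}\tau_d>12$. Set $M=4^{d_1}$ and $\delta=\beta^2/(40d_1)$.

\emph{The frozen coordinates.} Let $g_i=P(y_i\mid \xi,x,y_{<i})/\mu(y_i\mid x_i)$. Then
\[ \sum_i\E_P\ln g_i=\D(y\mid\xi,x)\le \D(\xi,y)+\D(x\mid\xi,y)\le \delta k+k\ln2\le k .\]
The negative part of $\ln g_i$ has expectation at most $\E_P(1/g_i)\le1$. So the sets $I_d=\{i: g_i>2^d\}$ satisfy $\sum_{d\ge1}\E_P|I_d|\le 2k/\ln2\le3k$. Hence $\E_P|I_d|\le\tau_dk/4$ for some $d\in[d_0,d_1]$. Fix this $d$, and call a subset of $[k]$ \emph{small} if it has at most $\tau_dk$ elements. Then $I_d$ is small with probability at least $3/4$.

\emph{The surrounding graphs.} Take $m=4^d$ in Sect.~\ref{sub:exp}. Extend $P$ by drawing each $K_i$ independently from $\mu(K_i\mid y_i)$. Put $K_i'=K_i$ for $i\notin I_d$. For $i\in I_d$ draw $K_i'$ afresh from $\mu(K_i\mid x_i)$.

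Given $(\xi,x,y_{<i},K'_{<i})$, the graph $K_i'$ is distributed as a random graph around an edge whose density with respect to $\mu(y_i\mid x_i)$ is at most $2^d+1$. Namely, the edge is $y_i$ if $g_i\le2^d$, and a fresh edge at $x_i$ otherwise. This density has mean one, so its variance is at most $2^d+1$. By Lemma~\ref{lem:spec}b) and (D3), the conditional divergence of $K_i'$ from $\mu(K_i\mid x_i)$ is at most $3(2^d+1)/m\le6/2^d$. Taking the $\mu$-law of $(\xi,x,K)$ as reference, the chain rule, (D1) and (\ref{eq:d0}) give
\begin{equation}\label{eq:div}
\D(\xi,x,K')\le\delta k+\frac{6k}{2^d}\le\frac{\beta^2k}{20d}.
\end{equation}

\emph{The exceptional sets.} Let $I$ be small and $J=[k]\setminus I$. For each value of $(\xi,x_I,K_J)$, consider the tuples $x_J\in\prod_{i\in J}V(K_i)$ with $(\xi,x)\in A$. Apply Lemma~\ref{lem:alg} to this set, with $|J|$ coordinates, $r=2d+1$ and $\ell=\lceil\beta k\rceil$. Call the resulting sets $X(I,\xi,x_I,K_J)$ and $Y(I,\xi,x_I,K_J)$. Here $\kappa\le e^{-2\beta^2k/(3d)}$ and $N\le e^{H(3\beta)k}$.

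Let $\mathcal X$ be the set of $(\xi,x,K)$ such that $x_J\in X(I,\xi,x_I,K_J)$ for some small $I$. Let $\mathcal Y$ be the set of $(\xi,y,K)$ such that $y_J\in Y(I,\xi,x'_I,K_J)$ for some small $I$ and some transversal $x_I'$ of $y_I$. Under $\mu$, given $\xi$, $K_J$ and the coordinates in $I$, each of $x_J$ and $y_J$ is uniform within $K_J$. There are at most $e^{(H(\tau_d)+\tau_d)k}$ choices of $(I,x_I')$. So by (\ref{eq:d0})
\[ \mu(\mathcal X),\ \mu(\mathcal Y)\le 4e^{-\beta^2k/(2d)}.\]
By (D2) and (\ref{eq:div}), $P[(\xi,x,K')\in\mathcal X]\le 1/10+o(1)$. Also $P[(\xi,y,K)\in\mathcal Y]\le e^{\delta k}\mu(\mathcal Y)=o(1)$.

Thus, with probability at least $1/2$, the set $I_d$ is small and neither exceptional event occurs. Since $K$ and $K'$ agree outside $I_d$, Lemma~\ref{lem:alg} then applies to the actual pair $(x_J,y_J)$ with $I=I_d$. It gives
\[ \mu(R\mid \xi,y)\ge 2^{-|I_d|}/(2N)\ge\tfrac12e^{-(\beta+H(3\beta))k}.\]
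The values $(\xi,y)$ satisfying this bound have $P$-measure at least $1/2$, hence $\mu$-measure at least $e^{-\delta k}/2$. As $\delta\le\beta$, the lemma follows.
\end{proof}

\section{A Complexity Lower Bound for Monotone Circuits}\label{sec:low}

In this section we prove Theorem~\ref{thm:main}c). Put $\alpha=10^{-7}$ and $\varepsilon=\alpha/8$. Take $M$ and $\delta$ from Lemma~\ref{lem:rem}, and let $G$ be an $M$-graph. Fix $0<\gamma\le\alpha/4$ with $\gamma(\alpha+\ln(2\Delta M))\le\delta/3$. Throughout, $k$ is sufficiently large and
\[ \theta=e^{-\alpha k},\qquad \eta=e^{-\alpha\gamma k},\qquad q=k/10 .\]

\subsection{A Potential Function}

The sample space consists of $k$ independent flags $(x,z,y)$ and an independent uniform index $i\in[k]$. Its law is again denoted by $\mu$. Let $A\subseteq V^k$ and $B\subseteq E^{k-1}$ be symmetric. For $a\ge1$, a measure $\omega$ with $0\le\omega\le\mu$ is \emph{$a$-spread on $(A,B)$} if it is supported on $\{x\in A,\ y_{-i}\in B\}$ and its marginals satisfy
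\[ \omega(x,z,i)\le\omega(x,z)/a\qquad\text{for all }x,z,i.\]
Let $\Phi_a(A,B)$ be the largest total mass of such a measure. It is monotone in $A$ and $B$. The conditions are convex and invariant under permuting the flags together with $i$. So the maximum is attained by an invariant measure.

\begin{lemma}\label{lem:sub}
If $A\times B\subseteq (A_1\times B_1)\cup(A_2\times B_2)$, then $\Phi_{2q}(A,B)\le2\Phi_q(A_1,B_1)+2\Phi_q(A_2,B_2)$.
\end{lemma}

\begin{proof}
Write a $2q$-spread measure as $\omega=\omega_1+\omega_2$, where $\omega_b\ge0$ is supported on $\{x\in A_b,\ y_{-i}\in B_b\}$. Restrict $\omega_b$ to those $(x,z)$ with $\omega_b(x,z)\ge\omega(x,z)/2$. Both restrictions are $q$-spread, and together they carry at least half of the mass.
\end{proof}

We need one more tool. It says that under a distribution of small divergence a typical coordinate can be resampled, provided that the other coordinates are observed in a suitable way.

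\begin{lemma}\label{lem:mix}
Under $\mu$ let $(U_j,W_j)$, $j\in[m]$, be independent copies of $(x,z)$, or of $(z,y)$, and let $\xi$ be independent of them. Suppose that $P$ satisfies $\D(\xi,U,W)\le D$. Put $h_j=(\xi,W_{<j},U_{>j})$. Let $\zeta_j$ be the total variation distance between the $P$-law of $(h_j,U_j)$ and the law obtained by replacing $U_j$ with an independent sample from $\mu$. Then $\frac1m\sum_j\zeta_j\le6\sqrt{D/m}$.
\end{lemma}

\begin{proof}
Fix $j$ and a value of $h_j$. Let $g$, $g_U$ and $g_W$ be the conditional densities of $(U_j,W_j)$, $U_j$ and $W_j$. By Lemma~\ref{lem:spec}a),
\[ \Var_\mu\sqrt{g_U}\le8\,\E_\mu(\sqrt{g_U}-\sqrt{g_W})^2\le16\,\E_\mu(\sqrt g-\sqrt{g_U})^2+16\,\E_\mu(\sqrt g-\sqrt{g_W})^2 .\]
Averaging over $h_j$ and using (D3) and (D1), we obtain
\begin{align*}
\zeta_j^2&\le16\,\D(W_j\mid U_j,h_j)+16\,\D(U_j\mid W_j,h_j)\\
&\le16\,\D(W_j\mid\xi,U,W_{<j})+16\,\D(U_j\mid\xi,W,U_{>j}).
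\end{align*}
The chain rule gives $\sum_j\zeta_j^2\le32D$, and the claim follows by Cauchy--Schwarz.
\end{proof}

\subsection{Restoring the Potential}

Lemma~\ref{lem:sub} loses a constant factor both in the spread and in the mass. The next lemma recovers both.

\begin{lemma}\label{lem:key}
If $\Phi_{2q}(A,B)\le4\theta$, then there are symmetric sets $A_0,B_0$, each of $\mu$-measure at most $\eta$, such that $\Phi_q(A\setminus A_0,B\setminus B_0)\le\theta$.
\end{lemma}

\begin{proof}
Consider the invariant $q$-spread measures on $(A,B)$ under which the marginals of $x$ and of $y_{-i}$ are pointwise at most $(\theta/\eta)\mu$. Let $\omega$ be one of maximum mass $|\omega|$. Let $A_0$ and $B_0$ be the sets on which these two constraints are tight. They are symmetric.

If an invariant $q$-spread measure $\omega'$ on $(A\setminus A_0,B\setminus B_0)$ had larger mass, then $(1-t)\omega+t\omega'$ would improve on $\omega$ for small $t>0$. Hence $\Phi_q(A\setminus A_0,B\setminus B_0)\le|\omega|$. Also $\mu(A_0),\mu(B_0)\le\eta|\omega|/\theta$. So we are done if $|\omega|\le\theta$.

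Assume that $|\omega|>\theta$. We show that $\Phi_{2q}(A,B)>4\theta$. The distribution $P=\omega/|\omega|$ satisfies $P\le\mu/\theta$, and its marginals on $x$ and on $y_{-i}$ are at most $\mu/\eta$. By invariance, $i$ is uniform and independent of $y_{-i}$.

\medskip
\emph{Step 1: the uncovered vertex can be moved.} Let $k_0=\lceil\gamma k\rceil$. By invariance and (D1), the terms $\D(z_j\mid x,z_{<j})$ are nondecreasing in $j$. Their sum is at most $\alpha k$, so
\[ \D(x,z_{\le k_0})\le\alpha\gamma k+\alpha k_0\le2\alpha k_0.\]
Apply Lemma~\ref{lem:mix} to the first $k_0$ pairs $(x_j,z_j)$, with $\xi=x_{>k_0}$. It gives an index $j\le k_0$ with $\zeta_j\le6\sqrt{2\alpha}\le1/200$. Fix this $j$ and put $h=(z_{<j},x_{>j})$.

Say that a vertex $v$ \emph{fits} $h$ if $(x'_{<j},v,x_{>j})\in A$ for some $x'_{<j}$ with $\mu(x'_{<j}\mid z_{<j})>0$. Call $h$ \emph{good} if the vertices that fit it have $\mu$-measure at least $9/10$. Under $P$ the vertex $x_j$ always fits $h$, so an independent vertex fails to fit with probability at most $1/200$. Hence $P[h\text{ not good}]\le1/20$. Since $\omega$ is $q$-spread,
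\[ P[h\text{ not good}\mid i=j]\le\frac kq\cdot\frac1{20}=\frac12 .\]

\medskip
\emph{Step 2: gaining mass.} Let $P'$ be $P$ conditioned on $i=j$ and on $h$ being good. Then $P'(x)\le20\mu(x)/\eta$ and $P'(y_{-j})\le2\mu(y_{-j})/\eta$. Let $\xi$ now denote the first $j-1$ flags. Given its vertex or its edge, every possible flag has $\mu$-probability at least $1/(2\Delta M)$. So under $P'$ the densities of $(\xi,x_{>j})$ and $(\xi,y_{>j})$ are at most
\[ 20\,\eta^{-1}(2\Delta M)^{\gamma k}\le20\,e^{\delta k/3}\le e^{\delta(k-j)} .\]
The event $R=\{h\text{ good},\ y_{-j}\in B\}$ has the form required by Lemma~\ref{lem:rem} for the last $k-j$ coordinates, and $P'(R)=1$. Therefore $\mu(R)\ge e^{-\varepsilon k}$.

\medskip
\emph{Step 3: gaining spread.} Let $Q$ be the $\mu$-law of the $k$ flags conditioned on $R$. Under $Q$ the $j$'th flag has law $\mu$ and is independent of the others. Put $t=e^{-\varepsilon k}/20$. As $Q\le e^{\varepsilon k}\mu$, every event $\mathcal E$ and every random variable $U$ satisfy
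\begin{equation}\label{eq:cond}
Q\big[\mathcal E\text{ holds and }\mu(\mathcal E\mid U)<t\big]\le e^{\varepsilon k}t=1/20 .
\end{equation}

First let $\mathcal E$ be the event that $x_j$ fits $h$, so that $Q(\mathcal E)\ge9/10$. Given $(z,x_{\ge j})$, the tuple $x_{<j}$ is uniform under $\mu$ on at most $2^{\gamma k}$ values. Hence $\mu(x\in A\mid z)\ge2^{-\gamma k}\mu(\mathcal E\mid z)$, and (\ref{eq:cond}) gives
\begin{equation}\label{eq:a}
Q\big[\mu(x\in A\mid z)\ge2^{-\gamma k}t\big]\ge17/20 .
\end{equation}

Next apply Lemma~\ref{lem:mix} to $Q$ and the $k-1$ pairs $(z_l,y_l)$ with $l\ne j$. Here $h_l$ consists of the earlier $y$'s and the later $z$'s, with coordinate $j$ omitted. The divergence is at most $\varepsilon k$, so the resulting distances $\zeta_l$ have average at most $1/10$. Define
\[ \psi_l(h_l,z_l)=\mu(y_{-j}\in B\mid h_l,z_l),\qquad b_l(z)=\mu(y_{-l}\in B\mid z).\]
Since $y_{-j}\in B$ always holds under $Q$, (\ref{eq:cond}) gives $Q[\psi_l(h_l,z_l)<t]\le1/20$. Now $z_j$ is an independent sample from $\mu$. So the event $\mathcal E_l=\{\psi_l(h_l,z_j)\ge t\}$ has $Q$-probability at least $1-1/20-\zeta_l$.

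As $B$ is symmetric, $\psi_l(h_l,z_j)=\mu(y_{-l}\in B\mid h_l,z)$. Hence $b_l(z)\ge t\,\mu(\mathcal E_l\mid z)$. Using (\ref{eq:cond}) again, we get
\[ Q[b_l(z)<t^2]\le1/10+\zeta_l .\]
The average of these bounds is at most $1/5$. By Markov's inequality, the set $L(z)=\{l\ne j: b_l(z)\ge t^2\}$ has at least $(k-1)/2$ elements with $Q$-probability at least $3/5$. Let $Z$ be the set of $z$ for which both this and the event in (\ref{eq:a}) hold. Then $Q(Z)\ge9/20$, so $\mu(Z)\ge t$.

Define a measure by
\[ \omega^*(x,z,y,l)=\mu(x,z,y,l)\,\frac{t^2}{b_l(z)}\qquad\text{if } z\in Z,\ l\in L(z),\ x\in A,\ y_{-l}\in B,\]
and $\omega^*=0$ elsewhere. Then $\omega^*\le\mu$. Since $x$ and $y$ are independent given $z$, we have $\omega^*(x,z,l)=\mu(x,z)t^2/k$ for all $z\in Z$, $l\in L(z)$ and $x\in A$. As $|L(z)|\ge k/3\ge2q$, the measure is $2q$-spread. Its mass is at least
\[ t\cdot2^{-\gamma k}t\cdot t^2/3>4\theta,\]
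because $4\varepsilon+\gamma\le3\alpha/4$. This contradicts the hypothesis.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}c)]
Let $\mathcal G$ be the event that $y_1,\ldots,y_k$ are pairwise at distance at least three. Each edge has $\mu$-probability $O(1/n)$ and is within distance two of $O(1)$ edges. So $\mu(\mathcal G)\ge(1-O(k/n))^k$. Choose $c>0$ so small that $\mu(\mathcal G)\ge\sqrt\eta$ for $k=\lfloor cn\rfloor$.

Consider a monotone circuit of size $s$ for $f_{G,k}$. For a node $g$ put
\[ A_g=\{x\in V^k: g(\{x_1,\ldots,x_k\})=1\},\qquad B_g=\{y\in E^{k-1}: g(y_1\cup\cdots\cup y_{k-1})=0\}.\]
These sets are symmetric. We go through the nodes in topological order, enlarging two symmetric sets $A^*$ and $B^*$ of discarded tuples, which are initially empty. We maintain
\begin{equation}\label{eq:inv}
\Phi_q(A_g\setminus A^*,B_g\setminus B^*)\le\theta
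\end{equation}
for all nodes treated so far. Further discarding preserves this inequality.

If $g$ is a constant, then $A_g$ or $B_g$ is empty. Suppose that $g$ is the variable $w_v$. If $x\in A_g$, then $x_j=v$ for some $j$. As $v\in y_j$, the condition $y_{-i}\in B_g$ forces $i=j$. Thus $x$ determines $i$, and $\Phi_q(A_g,B_g)=0$ because $q>1$.

If $g$ is $g_1\wedge g_2$ or $g_1\vee g_2$, then $A_g\times B_g\subseteq(A_{g_1}\times B_{g_1})\cup(A_{g_2}\times B_{g_2})$. Lemma~\ref{lem:sub} gives $\Phi_{2q}(A_g\setminus A^*,B_g\setminus B^*)\le4\theta$. By Lemma~\ref{lem:key}, we obtain (\ref{eq:inv}) after adding sets of measure at most $\eta$ to $A^*$ and $B^*$.

At the end $\mu(A^*),\mu(B^*)\le s\eta$. Let $g$ be the output. On $\mathcal G$ we have $x\in A_g$, and $y_{-l}\in B_g$ for every $l$. Restrict $\mu$ to the event that $\mathcal G$ holds, $x\notin A^*$, and $y_{-l}\notin B^*$ for every $l$. This event does not involve $i$, so the restriction is $k$-spread on $(A_g\setminus A^*,B_g\setminus B^*)$. By (\ref{eq:inv}),
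\[ \sqrt\eta-(k+1)s\eta\le\theta\le\sqrt\eta/2 .\]
Hence $s\ge e^{\alpha\gamma k/2}/(2k+2)=2^{\Omega(n)}$.
\end{proof}

\section{Tree-Width and Bayesian Network Classifiers}\label{sec:tw}

We now return to the setting of~\cite{CJT}. The tree-width of a polynomial is that of the graph joining any two variables which share a term. The \emph{weight} of an integer polynomial is the sum of the absolute values of its coefficients. We write $\sgn(a)=1$ if $a\ge0$, and $\sgn(a)=0$ otherwise.

\begin{prop}\label{prop:tw}
Let $p$ be an integer polynomial in $n$ variables, of tree-width $t$ and weight $W$. If $f=\sgn(p)$ is monotone, then it has a monotone circuit of size $O(2^tnW^2)$.
\end{prop}

\begin{proof}
Take a nice tree-decomposition with empty root and leaf bags. For each node, consider the set $L$ of variables occurring below it but not in its bag. There are $O(n)$ such sets, and at most $t+1$ variables outside $L$ share a term with $L$. Each nonempty $L$ is obtained from a smaller such set by adding one variable, or is the disjoint union of two smaller ones with no term meeting both.

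For each $L$ we compute all subfunctions $g$ of $f$ obtained by fixing the variables outside $L$. They are monotone, and there are at most $2^{t+1}(2W+1)$ of them. When a variable $w$ is added, use $g=g|_{w=0}\vee(w\wedge g|_{w=1})$.

For a union, write $g(w',w'')=\sgn(p_1(w')+p_2(w''))$. For each of the $O(W)$ values of $p_1$, choose $a'$ attaining it. Then choose $a''$ minimizing $p_2$ subject to $g(a',a'')=1$, if there is one. Over these pairs,
\[ g(w',w'')=\bigvee\big(g(w',a'')\wedge g(a',w'')\big).\]
Indeed, $g(a',w'')=1$ implies $p_2(w'')\ge p_2(a'')$, so every conjunction implies $g$. Conversely, an accepted input satisfies the conjunction with $p_1(a')=p_1(w')$.
\end{proof}

The polynomial $p-k$ from (\ref{eq:p}) has tree-width less than $n$ and weight $O(n^2)$. So Theorem~\ref{thm:main} gives the following.

\begin{corollary}
The bound of Proposition~\ref{prop:tw} cannot be improved to $2^{o(t)}(nW)^{O(1)}$, even for quadratic polynomials.
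\end{corollary}

Recall that a Bayesian network classifier has a class variable $C$ which is a parent of all input variables. It outputs the more probable value of $C$.

\begin{corollary}
There are Bayesian network classifiers with $n$ input variables, bounded in-degree and non-zero conditional probabilities which compute monotone functions of monotone circuit complexity $2^{\Omega(n)}$.
\end{corollary}

\begin{proof}
Order the vertices of $G$ and write $p-k+\frac12=\ell_0+\sum_v\ell_v\cdot(2w_v-1)$. Here $\ell_0$ is a constant, and $\ell_v$ is affine in the variables of the earlier vertices within distance two of $v$. Make these variables and $C$ the parents of $w_v$. For small $\lambda>0$ let $C=1$ have probability $(1+\lambda\ell_0)/2$, and let $w_v=1$ have conditional probability $(1+(2C-1)\lambda\ell_v)/2$. As $\lambda\to0$, the posterior log-odds are $2\lambda(p-k+\frac12)+O(\lambda^3)$. So for small enough $\lambda$ the classifier computes $f_{G,k}$.
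\end{proof}

The constant in the exponent of Theorem~\ref{thm:main} is very small, because the series in Lemma~\ref{lem:rem} diverges slowly. It remains open whether the theorem holds for every bipartite expander of bounded degree. We also do not know whether the dependence on the weight can be removed from Proposition~\ref{prop:tw}.

\begin{thebibliography}{99}

\bibitem{BBCR} B.~Barak, M.~Braverman, X.~Chen and A.~Rao. How to compress interactive communication. \emph{SIAM J. Comput.} 42, 2013.

\bibitem{BW} A.~Beimel and E.~Weinreb. Monotone circuits for monotone weighted threshold functions. \emph{Inform. Process. Lett.} 97, 2006.

\bibitem{CFGLS} A.~R.~Calderbank, P.~Frankl, R.~L.~Graham, W.-C.~W.~Li and L.~A.~Shepp. The Sperner capacity of linear and nonlinear codes for the cyclic triangle. \emph{J. Algebraic Combin.} 2, 1993.

\bibitem{CFMSY} B.~Cavalar, T.~Bor\'em Fabris, P.~Mukhopadhyay, S.~Srinivasan and A.~Yehudayoff. Negations are powerful even in small depth. arXiv:2512.19515, 2025.

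\bibitem{CGRSS} B.~Cavalar, M.~G\"o\"os, A.~Riazanov, A.~Sofronova and D.~Sokolov. Monotone circuit complexity of matching. arXiv:2507.16105, 2025.

\bibitem{CKR} B.~Cavalar, M.~Kumar and B.~Rossman. Monotone circuit lower bounds from robust sunflowers. In \emph{LATIN}, 2020.

\bibitem{CJT} K.~Chubarian, J.~Joyce and Gy.~Tur\'an. Polynomial threshold functions of bounded tree-width: some explainability and complexity aspects. arXiv:2501.08297, 2025.

\bibitem{CLP} E.~Croot, V.~F.~Lev and P.~P.~Pach. Progression-free sets in $\mathbb Z_4^n$ are exponentially small. \emph{Ann. of Math.} 185, 2017.

\bibitem{Edm} J.~Edmonds. Systems of distinct representatives and linear algebra. \emph{J. Res. Nat. Bur. Standards} 71B, 1967.

\bibitem{EG} J.~S.~Ellenberg and D.~Gijswijt. On large subsets of $\F_q^n$ with no three-term arithmetic progression. \emph{Ann. of Math.} 185, 2017.

\bibitem{FR} E.~Friedgut and O.~Regev. Kneser graphs are like Swiss cheese. \emph{Discrete Analysis}, 2018.

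\bibitem{GGKS} A.~Garg, M.~G\"o\"os, P.~Kamath and D.~Sokolov. Monotone circuit lower bounds from resolution. \emph{Theory of Computing} 16, 2020.

\bibitem{HS} P.~Harsha and R.~Saptharishi. A note on the elementary HDX construction of Kaufman--Oppenheim. arXiv:1912.11225, version of December 2019.

\bibitem{KO} T.~Kaufman and I.~Oppenheim. Construction of new local spectral high dimensional expanders. In \emph{STOC}, 2018.

\bibitem{PR} T.~Pitassi and R.~Robere. Strongly exponential lower bounds for monotone computation. In \emph{STOC}, 2017.

\bibitem{RW} R.~Raz and A.~Wigderson. Monotone circuits for matching require linear depth. \emph{J. ACM} 39, 1992.

\bibitem{Raz85} A.~A.~Razborov. Lower bounds on monotone complexity of the logical permanent. \emph{Mat. Zametki} 37, 1985.

\bibitem{She} K.~Sheshadri. Derandomized sunflowers with sharp independence and a square-root exponent for monotone circuits. arXiv:2608.07611, 2026.

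\bibitem{Smo} R.~Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. In \emph{STOC}, 1987.

\bibitem{Tar} \'E.~Tardos. The gap between monotone and non-monotone circuit complexity is exponential. \emph{Combinatorica} 8, 1988.

\end{thebibliography}

\end{document}
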